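# Folding Diffusion Networks into Rods: Controllability Indices, a Brunovský Form for Commensurate Graphs and Stars, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on a finite metric graph, actuated at $m$ leaves and driving a linear ODE from arbitrary points. If the edge lengths are commensurate, or the graph is a fully actuated star, every controllable plant of this kind is feedback equivalent to $m$ decoupled single-input rods, each followed by a chain of integrators. The rod lengths, end conditions and chain lengths form a complete set of invariants. A controllable network with arbitrary edge lengths and no ODE still has $m$ real controllability indices, whose sum is the total length. On trees with at most one unactuated leaf, the largest index fixes the exponent of peaking under fast null control, relative to a unit rod. It also equals half the critical control time of the wave equation. Finally, the indices are computed for a family of six-leaf trees with rationally independent parameters. These trees have no normal form, and their six indices coincide exactly when the parameters lie in the Rauzy gasket.

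## 1. Preliminaries

### 1.1 Introduction

Diffusion along a branched medium occurs in heat exchangers, porous channels and dendrites. Such a medium is often accessible only at its extremities, while the quantity to be regulated is a lumped state somewhere inside. For one rod with one input, diffusion–ODE cascades are stabilized by the backstepping designs of Krstic (2009) and Susto and Krstic (2010).

Designs with two inputs are called *bilateral* (Vazquez and Krstic, 2016). Chen, Vazquez and Krstic (2019) treat a bilateral rod that drives an ODE from an interior point. They fold the rod at that point and apply two backstepping transformations to the resulting pair of equations. Their work raises a structural question: what is gained from additional inputs, and which features of the geometry and of the coupling survive feedback? In finite dimensions the answer is due to Brunovský (1970). A controllable system is a family of integrator chains, and their lengths are its only invariants.

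Several related results exist for PDEs. Russell (1978) gave canonical forms for single-input hyperbolic systems. Woittennek and Mounier (2010) studied controllability and flatness of commensurate networks algebraically. Hu and Olive (2021) used equivalences to study minimal times of first-order hyperbolic systems, and Boulard and Hayat (2025) constructed equivalences between parabolic plants and stable targets. Exact controllability of waves on trees goes back to Schmidt (1992); see Avdonin and Zhao (2021) and Ammari et al. (2025) for geometric conditions and control times. Miller (2004) bounded the cost of fast heat control from above by the wave control time, and from below by the distance to the actuators. To our knowledge, neither a feedback classification of diffusion networks nor the length that governs fast control on a general tree has been found.

We prove three results.

- **Normal form (Theorem 1).** Brunovský's theorem holds for diffusion–ODE cascades on commensurate graphs and on fully actuated stars. This includes the plant of Chen et al. whenever its ODE is controllable.
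- **Indices (Theorem 2).** For a controllable network without ODE, the rod lengths can be defined for arbitrary edge lengths, and they sum to the total length. On a tree with at most one unactuated leaf, the largest one governs fast control.
- **Obstruction (Theorem 3).** The normal form can fail for incommensurate lengths. The largest index is not given by any finite max–min formula in linear functions of the edge lengths.

Several ingredients are classical. The indices are modeled on the minimal bases of Forney (1975), and the matrix in Lemma 4 on the form of Popov (1972). Lemma 1 solves an instance of the Gelfand–Ponomarev four-subspace problem, and Lemma 3 uses a function model of Krein–de Branges type. The algorithm of Section 5 appears in Meester and Nowicki (1989) and in the three-period theorem of Castelli, Mignosi and Restivo (1999). The failure of the normal form is analogous to the failure of almost periodic factorization (Böttcher, Karlovich and Spitkovsky, 2002).

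Section 2 gives the model. Section 3 constructs the normal form by two transformations. Section 4 treats arbitrary lengths, Section 5 contains the counterexample, and Section 6 concludes.

### 1.2 Notation

State spaces are real Hilbert spaces, complexified when needed. The bracket $\langle\cdot,\cdot\rangle$ is the bilinear extension of the inner product. We write $s=z^2$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

An *exponential polynomial* is a finite real combination $g(z)=\sum c_\sigma e^{\sigma z}$ with real *exponents* $\sigma$. It acts by translations, $(g(\partial)w)(t)=\sum c_\sigma w(t+\sigma)$. If $g\ne0$, then $g(\partial)$ is invertible on the $L^2_{\rm loc}$ functions that vanish near $-\infty$. To see this, factor out the term of largest exponent and sum a locally finite geometric series.

## 2. Model and problem formulation

Let $\mathcal G$ be a finite connected metric graph with edge lengths $l_e$, total length $L$, and weights $\rho_e>0$. Edgewise constant diffusivities are absorbed into the lengths and weights. The space $L^2(\mathcal G)$ carries the weights $\rho_e$. We actuate $m\ge1$ leaves $o_1,\dots,o_m$ and consider

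$$
\partial_tu=\partial_y^2u,\qquad \dot Z=AZ+\sum_kB_k\,u(y_k,t),\qquad u(o_j,t)=\mathcal U_j(t). \tag{1}
$$

Here $Z\in\mathbb R^n$ with $n\ge0$, and the finitely many coupling points $y_k$ are arbitrary. At each unactuated vertex, $u$ is continuous and $\sum_e\rho_e\partial u_e=0$, with derivatives directed away from the vertex. At an unactuated leaf, this may be replaced by $u=0$.

Let $\mathcal Au=u''$ on the edgewise $H^2$ functions that satisfy these conditions, with no condition at the actuated leaves. Write $\mathcal Cu=\sum_kB_ku(y_k)$ and

$$
\mathcal L(u,Z)=(\mathcal Au,\ AZ+\mathcal Cu).
$$

A *solution* is a continuous curve $X$ with $X(t)-X(0)=\mathcal L\int_0^tX$. The closed operator $\mathcal L$ thus describes the plant under all inputs at once.

**Definition 1.** An *intertwiner* from $\mathcal L$ to $\tilde{\mathcal L}$ is a bounded linear map $\mathcal T$ between the state spaces with $\mathcal TD(\mathcal L)\subset D(\tilde{\mathcal L})$ and $\tilde{\mathcal L}\mathcal T=\mathcal T\mathcal L$ on $D(\mathcal L)$. Two plants are *feedback equivalent* if they are related by mutually inverse intertwiners.

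This is the defining property of a backstepping transformation. Solutions are mapped to solutions, and the new inputs are the boundary values of the transformed state. Any boundary law for the target pulls back to the plant, and the two closed loops are similar.

**Assumption 1.** The plant is *controllable*: $s-\mathcal L$ is onto for every $s\in\mathbb C$.

This Hautus condition is preserved by feedback equivalence. The range of $s-\mathcal A$ is closed and has finite codimension, since it contains the range of the Dirichlet realization. By Green's formula, Assumption 1 therefore says that for every $s$:

1. no nonzero $u\in\ker(s-\mathcal A)$ has zero value and zero derivative at all actuated leaves;
2. $(s-A)\mathbb C^n+\mathcal C\ker(s-\mathcal A)=\mathbb C^n$.

On a tree with at most one unactuated leaf, condition 1 follows by propagating zero Cauchy data inward.

The target systems are the *rods* $\mathsf R(\ell,\nu)$, of length $\ell>0$ and integer order $\nu\ge-1$. They consist of $\partial_tw=\partial_x^2w$ on $(0,\ell)$, with input $w(\ell,t)$, and a chain of $k\ge0$ integrators:

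$$
\begin{aligned}
\nu=2k:&\qquad \partial_xw(0,t)=0,\quad \dot Z_1=Z_2,\ \dots,\ \dot Z_k=w(0,t);\\
\nu=2k-1:&\qquad w(0,t)=0,\quad \dot Z_1=Z_2,\ \dots,\ \dot Z_k=\partial_xw(0,t).
\end{aligned}
$$

Rods are controllable. A finite direct sum of rods is a *normal form*. Let $\mathsf B(\tau)$ denote the heat equation on $[-\tau,\tau]$ with both ends actuated. Taking even and odd parts shows that it is equivalent to $\mathsf R(\tau,0)\oplus\mathsf R(\tau,-1)$.

## 3. Reduction to normal form

### 3.1 First transformation: folding the network

**Lemma 1.** *Let $n=0$, let Assumption 1 hold, and let the edge lengths be commensurate. Then the plant is equivalent to a sum of $m$ rods of orders $0$ or $-1$ and total length $L$.*

*Proof.* Choose $h$ so that each $l_e$ is an even multiple of $h$, and cut $\mathcal G$ into $N=L/h$ cells of length $h$. Fold it like a carpenter's rule onto $[0,h]$, with all vertices of $\mathcal G$ landing at $0$. The state becomes $U:[0,h]\to\mathbb R^N$, where $\mathbb R^N$ carries the weights $\rho_e$.

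Let $\sigma_1$ swap the two cells that meet at each point over $h$. On the cells that meet at a point over $0$, let $\sigma_0$ be the orthogonal involution whose fixed vectors are the constants. At a Dirichlet leaf, put $\sigma_0=-1$ instead. Let $W$ be spanned by the cells at the actuated leaves, so that $\sigma_0W=W$. The domain of $\mathcal A$ is described by

$$
\begin{gathered}
\sigma_1U(h)=U(h),\qquad \sigma_1U'(h)=-U'(h),\\
\sigma_0U(0)\equiv U(0),\qquad \sigma_0U'(0)\equiv-U'(0)\pmod W.
\end{gathered}\tag{2}
$$

*The pair $(\sigma_0\sigma_1,W)$ is controllable.* Otherwise the orthogonal map $\sigma_0\sigma_1$ has an eigenvector $a\perp W$, with eigenvalue $e^{2i\omega h}$ for some $\omega>0$. Then $U(x)=e^{-i\omega x}a+e^{i\omega x}\sigma_0a$ satisfies (2) and has $U(0),U'(0)\perp W$. This contradicts Assumption 1.

*Symmetric chains.* Let $\mathcal S_k$ be the space of sequences $(x_1,\dots,x_k)$ such that

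$$
x_{i+1}-\sigma_0\sigma_1x_i\in W\quad(0\le i\le k),\qquad\text{where } x_0=x_{k+1}=0.
$$

Brunovský's theorem gives $m$ such sequences, called chains, whose entries together form a basis of $\mathbb R^N$. In that basis one reads off that $\mathcal S_k$ is spanned by the chains of length at most $k$, padded with zeros. The shorter chains span $\mathcal S_k'=(\mathcal S_{k-1},0)+(0,\mathcal S_{k-1})$.

The reversal $(x_i)\mapsto(\sigma_1x_{k+1-i})$ is an involution of $\mathcal S_k$ that preserves $\mathcal S_k'$. Replace the chains of length $k$ by an eigenbasis of an invariant complement of $\mathcal S_k'$. This change is block triangular with respect to length, so the entries still form a basis. The first entries form a basis of $W$. Each chain now satisfies $\sigma_1x_i=\pm x_{k+1-i}$, with one sign for the whole chain.

*Unfolding.* For such a chain, put $e_{2i-1}=x_i$ and $e_{2i}=\sigma_1x_i$. Then $e_{2k+1-r}=\pm e_r$, so $e_1,\dots,e_k$ are the $x_i$ up to order and sign. For odd $r\le k$, the map $\sigma_1$ swaps $e_r$ and $e_{r+1}$. For even $r\le k$, the map $\sigma_0$ swaps them modulo $W$. Moreover $e_1\in W$ and $e_{k+1}=\pm e_k$.

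In the basis formed by these vectors, (2) decouples chain by chain. The conditions of one chain join $k$ cells into a rod. Its first end is free, and its last end is Neumann for the sign $+$ and Dirichlet for the sign $-$. ∎

This transformation has no integral kernel. The new input is an invertible matrix times $\mathcal U$, plus a combination of finitely many interior values of $u$.

**Lemma 2.** *A fully actuated star without ODE, with arms $a_1\ge\dots\ge a_m$ and $m\ge2$, is equivalent to*

$$
\mathsf B\Big(\frac{a_1+a_m}2\Big)\oplus\bigoplus_{j=2}^{m-1}\mathsf R(a_j,-1).
$$

*Proof.* Measure $x$ from the center and normalize $\sum\rho_j=1$. Put $w_j=u_j-u_1$ on $[0,a_j]$ for $1<j<m$, and

$$
w(x)=u_1(x)\quad(0<x<a_1),\qquad w(-x)=2\sum_j\rho_ju_j(x)-u_1(x)\quad(0<x<a_m).
$$

This map is triangular and boundedly invertible, both on $L^2$ and on edgewise $H^2$. The conditions at the center hold exactly when $w_j(0)=0$ for $1<j<m$ and $w,w'$ are continuous at $0$. ∎

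### 3.2 Second transformation: absorbing the ODE

A *frame* of a plant is an entire function $\Phi(s)$, real for real $s$, whose $m$ columns lie in $\ker(s-\mathcal L)$. We require that the columns span this kernel for some $s_0$, and that $g\mapsto\langle g,\Phi(\cdot)\rangle$ be injective on the state space. The image of this map is the *space* of the frame.

**Lemma 3.** *Two controllable plants that have frames with the same space are equivalent.*

*Proof.* We first show that the columns of $\Phi(s)$, $s\in\mathbb C$, span a core. Let $\mathcal D$ be the closure of their span in the graph norm. It contains the kernel of the surjection $s_0-\mathcal L$, so its image is closed. The image contains the columns for $s\ne s_0$, which have dense span. Hence $\mathcal D=D(\mathcal L)$.

Define a real linear bijection $J$ by $\langle g,\Phi\rangle=\langle Jg,\tilde\Phi\rangle$. It is bounded by the closed graph theorem. Its transpose maps $\tilde\Phi$ to $\Phi$, so it maps a core onto a core and intertwines the operators there. Both operators are closed, and the claim follows. ∎

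Let $\mathcal Q(\ell,\nu)$ consist of the meromorphic functions $F$ with finitely many poles such that:

- $F(-\omega^2)=O(e^{(\ell+\epsilon)|\omega|})$ as $\omega\to\infty$ in $\mathbb C$, for every $\epsilon>0$;
- $|\omega|^{-\nu}F(-\omega^2)$ is square integrable near $\pm\infty$.

Let $\mathcal P(\ell,\nu)$ be the set of its entire elements. Multiplication by a rational function of degree at most $d\in\mathbb Z$ maps $\mathcal Q(\ell,\nu)$ into $\mathcal Q(\ell,\nu+2d)$. By the Paley–Wiener theorem, the frames $\cosh(xz)$ of $\mathsf R(\ell,0)$ and $z^{-1}\sinh(xz)$ of $\mathsf R(\ell,-1)$ have spaces $\mathcal P(\ell,0)$ and $\mathcal P(\ell,-1)$.

**Lemma 4.** *Let $\mathcal A$ be the operator of $\bigoplus_j\mathsf R(\ell_j,\nu_j^0)$ with $\nu_j^0\in\{-1,0\}$. Let $\mathcal C:D(\mathcal A)\to\mathbb R^n$ be bounded in the graph norm. If the cascade is controllable, it is equivalent to $\bigoplus_j\mathsf R(\ell_j,\nu_j)$, where $\nu_j=\nu_j^0+2k_j$, $k_j\ge0$ and $\sum k_j=n$.*

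*Proof.* Let $\Phi_0$ be the diagonal frame of the rods, with space $\mathcal P_0=\bigoplus\mathcal P(\ell_j,\nu_j^0)$. The rows of $C(s)=\mathcal C\Phi_0(s)$ lie in $\mathcal P_0+s\mathcal P_0$. For an entire column $f$, write $Cf=\sum c_ks^k$ and put $\Gamma f=\sum A^kc_k$. Then $\Gamma(gf)=g(A)\Gamma f$ for scalar entire $g$. Also, $(s-A)^{-1}(Cf-\Gamma f)$ is entire.

The map $\Gamma$ sends $\mathbb R[s]^m$ onto $\mathbb R^n$. Otherwise a left eigenvector of $A$, with eigenvalue $s_1$, would annihilate the image. It would then annihilate $C(s_1)$, contrary to controllability.

*The matrix $M$.* Order the monomials $s^ke_j$ lexicographically by $(\ell_j,\nu_j^0+2k,j)$. This is a well-ordering, preserved by multiplication by $s$. Retain a monomial if its image under $\Gamma$ is independent of the images of the earlier ones. The retained monomials are the $s^ke_j$ with $k<k_j$, for certain $k_j$ with $\sum k_j=n$.

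Subtract from $s^{k_j}e_j$ the combination of earlier retained monomials with the same image. Take the result as column $j$ of $M$. Then $\Gamma M=0$, and

$$
M_{ij}=0\ \text{ if }\ell_i>\ell_j,\qquad 2\deg M_{ij}\le\nu_j-\nu_i^0\ \text{ if }\ell_i=\ell_j.
$$

In row $i$, the diagonal entry is monic of degree $k_i$ and the others have lower degree. Group the rods by length. Each diagonal block then has a determinant of degree $\sum k_i$, summed over the block. By Cramer's rule, entry $(j,i)$ of its inverse has degree at most $(\nu_i^0-\nu_j)/2$.

The remaining entries must be smoothed. Let $\chi(s)=\int\theta(x)\cosh(xz)\,dx$, where $\theta\ge0$ is smooth and even, has integral one, and is supported in $[-\epsilon,\epsilon]$. Take $\epsilon$ smaller than all gaps between distinct lengths, and so small that $\chi(A)$ is invertible. Multiplication by $\chi$ maps $\mathcal Q(\ell,\nu)$ into $\mathcal Q(\ell+\epsilon,\nu')$ for every $\nu'$. When $\ell_i<\ell_j$, replace $M_{ij}$ by a real polynomial multiple of $\chi$ with the same value at $A$. This preserves $\Gamma M=0$ and $\det M$.

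Put $\mathcal Q_0=\bigoplus\mathcal Q(\ell_j,\nu_j^0)$ and $\mathcal Q_1=\bigoplus\mathcal Q(\ell_j,\nu_j)$, as spaces of rows. The degree bounds give $\mathcal Q_0M\subset\mathcal Q_1$. Solving block by block, from the shortest rods to the longest, gives

$$
\mathcal Q_0M=\mathcal Q_1. \tag{3}
$$

*The frame.* The function $\Phi=(\Phi_0M,\ (s-A)^{-1}CM)$ is entire, and its columns span $\ker(s-\mathcal L)$ for all but finitely many $s$. Pairing it with states gives the functions

$$
\big(F+\lambda(s-A)^{-1}C\big)M,\qquad F\in\mathcal P_0,\ \lambda\in\mathbb C^{1\times n}. \tag{4}
$$

If (4) vanishes, then $\lambda(s-A)^{-1}C$ is entire. Hence $\lambda\Gamma=0$, so $\lambda=0$ and $F=0$. Thus $\Phi$ is a frame, and $\mathcal P_0M$ has codimension $n$ in its space.

By (3), that space lies in $\mathcal P_1=\bigoplus\mathcal P(\ell_j,\nu_j)$. Also by (3), an element $G\in\mathcal P_1$ lies in $\mathcal P_0M$ as soon as $GM^{-1}$ is entire. Since $\det M$ has $n$ zeros, the local Smith form shows that this imposes at most $n$ linear conditions. The space of $\Phi$ is therefore $\mathcal P_1$.

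The same computation for a single rod shows that $\mathsf R(\ell,\nu)$ has a frame with space $\mathcal P(\ell,\nu)$. Lemma 3 completes the proof. ∎

### 3.3 Invariants of the target system

For the rod $\mathsf R(\ell,\nu)$, the kernel of $s-\mathcal L$ is spanned by $\varphi_{\ell,\nu}(s)=(s^k\varphi^0,1,s,\dots,s^{k-1})$, where $\varphi^0$ is $\cosh(xz)$ or $z^{-1}\sinh(xz)$. Direct integration gives

$$
\|\varphi_{\ell,\nu}(z^2)\|\asymp|z|^\nu e^{\ell|\operatorname{Re}z|}(1+|\operatorname{Re}z|)^{-1/2},\qquad|z|\ge1. \tag{5}
$$

**Lemma 5.** *Equivalent normal forms have the same pairs $(\ell_j,\nu_j)$, up to order.*

*Proof.* An equivalence satisfies $\mathcal T\varphi_j=\sum_iN_{ij}\tilde\varphi_i$, with an entire invertible square matrix $N(s)$. By (5),

$$
|N_{ij}(z^2)|\le C|z|^{\nu_j-\tilde\nu_i}e^{(\ell_j-\tilde\ell_i)|\operatorname{Re}z|},\qquad |z|\ge1.
$$

If $(\tilde\ell_i,\tilde\nu_i)>(\ell_j,\nu_j)$ lexicographically, then $N_{ij}$ is a polynomial that tends to zero on the positive axis. Hence it vanishes. Since $\det N\ne0$, the sorted list of the pairs $(\tilde\ell_i,\tilde\nu_i)$ is termwise at most that of the $(\ell_j,\nu_j)$. The inverse equivalence gives the opposite inequality. ∎

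### 3.4 Main result: classification

**Theorem 1.** *Suppose that $\mathcal G$ has commensurate edge lengths or is a fully actuated star. The plant (1) is feedback equivalent to a normal form if and only if it is controllable. In that case the normal form*

$$
\mathsf R(\ell_1,\nu_1)\oplus\dots\oplus\mathsf R(\ell_m,\nu_m)
$$

*is unique up to order and contains $n$ integrators. Its lengths sum to $L$ and do not depend on the ODE or on the coupling points. Two such controllable plants are equivalent if and only if their pairs $(\ell_j,\nu_j)$ agree.*

*Proof.* Controllability is necessary because rods are controllable. Conversely, transform $u$ by Lemma 1 or Lemma 2. The coupling remains bounded in the graph norm, so Lemma 4 applies. Uniqueness is Lemma 5. ∎

We apply this to the plant of Chen et al. (2019), with diffusivity one.

**Corollary 1.** *Consider the bilateral rod $[-1,1]$ with $\dot Z=AZ+Bu(y_0,t)$ and $|y_0|<1$. Let $(A,B)$ be controllable, and let $A$ have no eigenvalue in $(-\infty,-\pi^2/4)$. The normal form is*

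$$
\mathsf R(1,n)\oplus\mathsf R(1,n-1)\quad\text{if }y_0\ne0,\qquad \mathsf R(1,2n)\oplus\mathsf R(1,-1)\quad\text{if }y_0=0.
$$

*Proof.* Fold at the midpoint. Then $C(s)=B\,(\cosh y_0z,\ z^{-1}\sinh y_0z)$. The two functions have no common zero, so the plant is controllable. Moreover, $\Gamma f=0$ exactly when $\chi_A(s)=\det(s-A)$ divides $f_1\cosh y_0z+f_2z^{-1}\sinh y_0z$. For $y_0=0$ this gives $(k_1,k_2)=(n,0)$.

Let $y_0\ne0$. The monomials have orders $-1,0,1,\dots$, and it suffices to show that the first $n$ are retained. Suppose $\Gamma f=0$ with $2\deg f_1\le n-2$ and $2\deg f_2\le n-1$. We use the residue argument familiar from Padé approximation. The function

$$
f_2\,\big(f_1+f_2z^{-1}\tanh y_0z\big)/\chi_A
$$

is $O(|s|^{-3/2})$ on the circles $|y_0z|=k\pi$, so its residues sum to zero. Its only possible poles are $s_k=-((k+\frac12)\pi/y_0)^2$, with residues $2f_2(s_k)^2/(y_0\chi_A(s_k))$. These have one sign, so $f_2=0$. Then $\chi_A$ divides $f_1$, and $f_1=0$. ∎

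Under these hypotheses, all off-center plants with the same $n$ are equivalent. The two inputs share the rod equally and the ODE states as evenly as possible. Only a centrally coupled ODE is left entirely to one input.

## 4. Networks of arbitrary lengths

From now on $n=0$ and Assumption 1 holds.

### 4.1 Controllability indices

**Definition 2.** A *mode of width $\tau$* is an entire function $v(z)\in\ker(z^2-\mathcal L)$ with $\|v(z)\|\le C(1+|z|)^Ne^{\tau|\operatorname{Re}z|}$ for some $C$ and $N$. Modes are *independent* if their values are linearly independent for some $z$. The *index* $\ell_j$ is the infimum of the $\tau$ for which $j$ independent modes of width $\tau$ exist.

The indices $\ell_1\le\dots\le\ell_m$ are invariant under feedback equivalence. For a normal form they are the rod lengths. Indeed, each $\varphi_j(z^2)$ is a mode, and the argument of Lemma 5 shows that a mode of width $\tau$ has no component in a rod longer than $\tau$.

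**Lemma 6.** $\ell_1+\dots+\ell_m\ge L$.

*Proof.* Independent modes can be chosen one at a time with widths arbitrarily close to the $\ell_j$. It therefore suffices to consider $m$ independent modes of widths $\tau_j$. Let $Y(z)$ be the matrix of their values at the actuated leaves. The Dirichlet problem is uniquely solvable for generic $z$, so $\det Y\not\equiv0$. Moreover,

$$
|\det Y(z)|\le C(1+|z|)^Ne^{(\sum\tau_j)|\operatorname{Re}z|}.
$$

Let $-\omega^2$ be a Dirichlet eigenvalue of multiplicity $\mu$. By Green's formula, the weighted leaf derivatives of its eigenfunctions annihilate the columns of $Y(\pm i\omega)$. By Assumption 1 they span a space of dimension $\mu$. Hence $\det Y$ vanishes to order at least $\mu$ at $\pm i\omega$.

Dirichlet bracketing now gives at least $2Lr/\pi-O(1)$ zeros in $|z|\le r$. Jensen's formula yields $2LR/\pi\le2R\sum\tau_j/\pi+O(\log R)$. Let $R\to\infty$. ∎

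### 4.2 Folding and unfolding maps

For a directed edge $d$, let $\bar d$ be its reverse and let $x$ be the distance from its initial vertex. Call a mode *elementary of width $\tau$* if on each edge it has the form

$$
f_d(z)e^{-xz}+f_{\bar d}(z)e^{-(l_d-x)z},
$$

where the $f_d$ are exponential polynomials and both terms have exponents in $[-\tau,\tau]$ for all $x$. Replacing each $e^{\sigma z}$ by $w(\sigma)$ defines a bounded *folding map* $\mathcal F:L^2(-\tau,\tau)\to L^2(\mathcal G)$. The vertex conditions are identities between exponential polynomials, so they survive this substitution. Thus $\mathcal F$ is an intertwiner from $\mathsf B(\tau)$ to the network.

At an unactuated vertex, let $a_e$ and $b_e$ be the incoming and outgoing amplitudes. The vertex conditions read

$$
a_e+b_e\ \text{ is independent of }e,\qquad\sum_e\rho_e(a_e-b_e)=0, \tag{6}
$$

or $a+b=0$ at a Dirichlet leaf. Solving (6) gives $b_e=2\sum\rho_{e'}a_{e'}/\sum\rho_{e'}-a_e$. In both cases $a\mapsto b$ is a self-adjoint involution for the weights $\rho_e$. We write these relations as

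$$
f_d=\sum_{d'}S_{dd'}e^{-l_{d'}z}f_{d'} \tag{7}
$$

for every $d$ that leaves an unactuated vertex.

**Lemma 7.**

*(a) For every $\epsilon>0$ there are $m$ independent elementary modes whose widths sum to at most $L+\epsilon$.*

*(b) For every $0<\tau<\ell_m$ there is a nonzero intertwiner $\mathcal E$ from the network to some $\mathsf B(\tau')$ with $\tau'>\tau$. It is piecewise a finite combination of maps $u\mapsto u_e(c\pm t)$.*

*Proof.* We round the lengths and place the rounding errors in the field of scalars. All $O(\cdot)$ constants depend only on the network.

For small $\eta>0$, Dirichlet's approximation theorem gives $h\in(0,\eta)$ and positive integers $N_e$ with $|l_e-N_eh|<\eta h$. Perturb $h$ so that it lies outside the rational span of the $l_e$. For small $\eta$, the $N_e$ satisfy every rational linear relation satisfied by the $l_e$, as one sees by testing a finite basis of integer relations. It follows that $h$ lies outside the rational span of the numbers $l_e-N_eh$. Hence $\zeta=e^{-hz}$ is transcendental over the field $\mathbb K$ generated over $\mathbb R$ by the functions $\xi_e=e^{-(l_e-N_eh)z}$.

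With $f_d=\sum_if_d[i]\zeta^i$, equation (7) becomes

$$
f_d[i]=\sum_{d'}S_{dd'}\xi_{d'}f_{d'}[i-N_{d'}]. \tag{8}
$$

This is a discrete-time system over $\mathbb K$. Its state at step $i$ is $x_{d,r}=f_d[i-r]$ for $1\le r\le N_d$, and has dimension $2\sum N_e$. Its $m$ inputs are the amplitudes leaving the actuated leaves, and its outputs are the amplitudes arriving there. Brunovský's theorem holds over any field. Applied to the reachable subspace, it gives chain lengths $\kappa_1\le\dots\le\kappa_m$ with $\sum\kappa_j\le2\sum N_e$.

(a) The chains give solutions of (8) that are independent over $\mathbb K(\zeta)$. The $j$-th is supported in $0\le i\le\kappa_j-N_d$. The solutions with this support form the kernel of a matrix with $O(1/h)$ columns, whose entries have exponents of modulus less than $\eta h$. By Cramer's rule, this kernel is spanned by vectors of minors, and the minors have exponents $O(\eta)$.

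Choose $m$ independent solutions successively from these spanning sets. The $j$-th gives an elementary mode with exponents in $[-\kappa_jh-O(\eta),O(\eta)]$. After multiplication by $e^{\kappa_jhz/2}$, its width is $\kappa_jh/2+O(\eta)$. These widths sum to at most $L+O(\eta)$. We also obtain $\kappa_mh\ge2\ell_m-O(\eta)$.

(b) The state matrix is self-adjoint for the nondegenerate symmetric form

$$
\sum_d\rho_d\xi_d\sum_{r=1}^{N_d}x_{d,r}\,\tilde x_{\bar d,N_d+1-r}.
$$

Pairing a state with the input vectors gives its outputs, up to nonzero factors. The subspace reachable in $\kappa_m-1$ steps is proper. A nonzero state orthogonal to it therefore starts a solution of (8) with zero inputs and zero outputs for $0\le i\le\kappa_m-2$. By Cramer's rule again, such a solution can be chosen with coefficients whose exponents are $O(\eta)$. Its state is nonzero at each of these steps, because the vertex maps are invertible.

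Expand $f_d=\sum_kc_{dk}e^{-t_{dk}z}$. Terms from different steps do not cancel, by the choice of $h$. Regard each term as a pulse of size $c_{dk}$ that enters $d$ at time $t_{dk}$ and crosses it with unit speed. On an interval $I=(C\eta,\kappa_mh-C\eta)$, the pulses obey the vertex relations and none touches an actuated leaf. At least one pulse is present during $I$, since the state at the middle step is nonzero. Define

$$
(\mathcal Eu)(t)=\sum_{d,k:\ 0<t-t_{dk}<l_d}\rho_dc_{dk}\,u_d(t-t_{dk}),\qquad t\in I.
$$

This map is bounded. It is nonzero because distinct pulses occupy distinct points at almost every time.

Let $u\in D(\mathcal A)$. When pulses meet at a vertex $o$, the function $\mathcal Eu$ jumps by $u(o)\sum\rho_e(b_e-a_e)$, and its derivative jumps by $\sum\rho_e(a_e+b_e)\partial u_e(o)$. Both vanish by the vertex conditions. Hence $\mathcal Eu\in H^2(I)$ and $(\mathcal Eu)''=\mathcal E\mathcal Au$. It remains to center $I$ and take $\eta$ small. ∎

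Lemmas 6 and 7 give $\sum\ell_j=L$. Since the sorted widths in (a) are at least the $\ell_j$, they are also at most $\ell_j+\epsilon$.

The wave equation $\partial_t^2\psi=\partial_y^2\psi$ on $\mathcal G$ is *exactly controllable in time $T$* if every finite-energy state is reached from rest in time $T$ by a finite-energy solution that obeys the conditions at the unactuated vertices.

**Assumption 2.** The wave equation is exactly controllable in some finite time.

This holds on every tree with at most one unactuated leaf (Schmidt, 1992; Lagnese, Leugering and Schmidt, 1994; Avdonin and Zhao, 2021).

**Lemma 8.** *Under Assumption 2, let $0<\tau_-<\ell_m<\tau_+$. There are surjective intertwiners*

$$
\mathsf R(\tau_+,0)^{2m}\longrightarrow\mathcal G\longrightarrow\mathsf R(\tau_-,0), \tag{9}
$$

*and the wave equation is exactly controllable in time $2\tau_+$.*

*Proof.* Take $m$ independent elementary modes of width $\tau<\tau_+$, with folding maps $\mathcal F_j$, and put $\mathcal Fw=\sum\mathcal F_jw_j$. Their derivatives at the actuated leaves form a matrix $zP(z)$, where $P$ has exponential polynomial entries. The Neumann problem is uniquely solvable for generic $z$, so $\det P\not\equiv0$. Thus $P(\partial)$ is invertible on $L^2_{\rm loc}$ functions that vanish near $-\infty$.

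For $w\in H^1_{\rm loc}(\mathbb R)^m$ vanishing near $-\infty$, the curve $t\mapsto\mathcal F[w(t+\cdot)]$ is a finite-energy wave that starts from rest. Its leaf derivatives are $P(\partial)w'$.

Let $\psi$ be a wave that starts from rest and reaches a given state $(u_0,u_1)$ at time $0$. Its leaf derivatives are in $L^2$ by d'Alembert's formula. Choose $w$ to reproduce them. Uniqueness gives $\psi(t)=\mathcal F[w(t+\cdot)]$ for $t\le0$. In particular $u_1=\mathcal Fw'$, so $\mathcal F$ maps $\mathsf B(\tau)^m$ onto $L^2(\mathcal G)$. Now cut $w$ off to zero below $-\tau-\epsilon$, leaving it unchanged above $-\tau$. The resulting wave reaches the same state in time $2\tau+\epsilon$.

Next take $\mathcal E$ from Lemma 7, with $\tau'>\tau_-$. Since $\mathcal F$ is onto, some $\mathcal E\mathcal F_j$ is nonzero. It maps $e^{\sigma z}$ to a solution of $w''=z^2w$, which has the form $g_+(z)e^{tz}+g_-(z)e^{-tz}$ with exponential polynomials $g_\pm$. By density of exponentials,

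$$
(\mathcal E\mathcal F_jw)(t)=(g_+(\partial)w)(t)+(g_-(\partial)w)(-t).
$$

At least one of $g_+\pm g_-$ is nonzero, and then $(g_+\pm g_-)(\partial)w$ can be prescribed on $[-\tau',\tau']$. Hence the even part of $\mathcal E$ maps onto $\mathsf R(\tau',0)$, or its odd part maps onto $\mathsf R(\tau',-1)$.

Finally, the end condition can be changed at an arbitrarily small cost in length. Extend a function on a rod evenly or oddly, according to its end condition, and form $w(x+\epsilon)-w(x-\epsilon)$. This is an intertwiner to the rod of the other type that is shorter by $\epsilon$. It is onto, as one sees by solving recursively with $w=0$ on $[0,\epsilon]$. Together with restriction to shorter rods, this gives (9). ∎

### 4.3 Main result: the effective length of a network

The *peaking constant* $\Pi_{\mathcal G}(T)$ is the infimum of the numbers $K$ such that every $u_0\in L^2(\mathcal G)$ starts a solution of the heat equation with $u(T)=0$ and $\max_t\|u(t)\|\le K\|u_0\|$. Let $\Pi_1(T)$ be the peaking constant of $\mathsf R(1,0)$.

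**Theorem 2.** *For a controllable network without ODE and with arbitrary edge lengths,*

$$
\ell_1+\dots+\ell_m=L.
$$

*If Assumption 2 also holds, in particular on a tree with at most one unactuated leaf, then:*

*(i) For $0<\tau_-<\ell_m<\tau_+$ there are $c,C>0$ such that, for all $T>0$,*

$$
c\,\Pi_1(T/\tau_-^2)\le\Pi_{\mathcal G}(T)\le C\,\Pi_1(T/\tau_+^2).
$$

*Consequently,*

$$
\limsup_{T\to0}T\log\Pi_{\mathcal G}(T)=\ell_m^2\,\limsup_{T\to0}T\log\Pi_1(T).
$$

*(ii) The wave equation is exactly controllable in every time $T>2\ell_m$ and in no time $T<2\ell_m$.*

*Proof.* The sum rule follows from Lemmas 6 and 7.

A surjective intertwiner allows initial states to be lifted with bounded norm and solutions to be pushed forward. By scaling, the peaking constant of $\mathsf R(\tau,0)$ is $\Pi_1(T/\tau^2)$. Thus (9) proves (i).

The first half of (ii) is in Lemma 8. For the second, let $T<2\tau_-<2\ell_m$, and let $\mathcal T$ be the second map in (9). Suppose a wave $\psi$ vanishes for $t\le-T$ and has state $(0,u_1)$ at time $0$. The even extension $w$ of $\mathcal T\psi$ is a weak wave on $(-\tau_-,\tau_-)$. The quantity $\partial_tw-\partial_xw$ is constant along the lines $x-t=\text{const}$, so it vanishes at $t=0$ for $x>T-\tau_-$. Hence $\mathcal Tu_1$ vanishes near $\tau_-$. Since $\mathcal T$ is onto, this cannot hold for every $u_1$. ∎

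In particular $\ell_m\ge L/m$, with equality exactly when all the indices agree. For a fully actuated star with $m\ge3$, Lemma 2 gives $\ell_m=\max\{(a_1+a_m)/2,\ a_2\}$.

## 5. Trees without a normal form

Let $p_1,p_2,p_3>0$ have sum one. The *comb* $\mathcal G_p$ consists of the spine $[-2,4]$ and four teeth, one of length $2-x$ attached at each $x\in\{p_1,p_2,p_3,1\}$. All weights equal one and all six leaves are actuated. The total length is $12$ for every $p$.

Starting from $p$, repeatedly subtract the two smaller coordinates from the largest. If a coordinate becomes negative, let $\delta(p)$ be its modulus when this first happens. Otherwise put $\delta(p)=0$. The set where no negative coordinate ever appears is the *Rauzy gasket* (Arnoux and Starosta, 2013). It is a fractal of Hausdorff dimension less than two (Avila, Hubert and Skripchenko, 2016).

**Assumption 3.** The numbers $p_1,p_2,p_3$ are linearly independent over $\mathbb Q$.

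Put $q_i=1-p_i$. For $z\ne0$, an element of $\ker(z^2-\mathcal A)$ is given on the spine by

$$
v(x)=\begin{cases}F_+e^{xz}+F_-e^{-xz}+\sum_{p_i<x}c_i\sinh((x-p_i)z),&x\le1,\\[2pt] G_+e^{(x-2)z}+G_-e^{-(x-2)z},&x\ge1.\end{cases}
$$

At distance $r$ along the tooth at $x$, it equals $v(x)\cosh rz-z^{-1}[v'](x)\sinh rz$, where $[v']$ is the jump of $v'$. The only constraint is continuity at $x=1$:

$$
\sum_{i=1}^3c_i\sinh(q_iz)=(G_+-F_-)e^{-z}+(G_--F_+)e^z. \tag{10}
$$

**Lemma 9.** *Under Assumption 3, the indices of $\mathcal G_p$ are $2-\delta,\,2,\,2,\,2,\,2,\,2+\delta$, where $\delta=\delta(p)$.*

*Proof.* These numbers sum to $L$. By Lemma 6, it suffices to construct six independent modes whose widths approach them.

*Widths.* Suppose that exponential polynomials solve (10). Let the exponents of $F_\pm,G_\pm$ have modulus at most $\tau-2$, and those of $c_i$ at most $\tau-1-q_i$. A negative bound means that the coefficient vanishes. At $x\in[0,1]$, the exponents of $v$ and $v'/z$ then have modulus at most $\tau-2+x$. It follows that the mode has width $\tau$.

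*The algorithm.* Repeatedly subtract the smallest $q_i$ from the other two. Under the correspondence $p_i=\frac12\sum_jq_j-q_i$, this is the procedure that defines $\delta$. By Assumption 3, the $q_i$ stay positive and distinct. The subtracted amounts are summable, and no single coordinate remains the smallest forever. Hence the sorted coordinates $\alpha<\beta<\gamma$ satisfy $\alpha,\beta\to0$.

If no $p_i$ ever becomes negative, then $\gamma\le\alpha+\beta\to0$. If some $p_i$ becomes negative, then $q_i$ is the largest coordinate from that step on, and $\gamma-\alpha-\beta=2\delta$ stays constant. In both cases $\gamma\to2\delta$.

*Lifting.* Put $\Delta_q=1-e^{-2qz}$. Say that a triple $b$ of exponential polynomials has *height $H$* for $q$ if $b_i$ has exponents in $[-2(H-q_i),0]$. Suppose $q_1$ is smallest and $q'=(q_1,q_2-q_1,q_3-q_1)$. Then $\Delta_{q_i'}=\Delta_{q_i}-e^{-2q_i'z}\Delta_{q_1}$ for $i=2,3$. If $b'$ has height $H$ for $q'$, the triple

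$$
b=\big(b_1'-e^{-2q_2'z}b_2'-e^{-2q_3'z}b_3',\ b_2',\ b_3'\big)
$$

has height $H+q_1$ for $q$, and $\sum b_i\Delta_{q_i}=\sum b_i'\Delta_{q_i'}$. This substitution has determinant one. Since initially $\sum q_i=2$, lifting from $(\alpha,\beta,\gamma)$ back to $q$ adds $1-\frac12(\alpha+\beta+\gamma)$ to the height.

For $b$ of height $H$, put $c_i=2e^{(H-q_i)z}b_i$. Its exponents have modulus at most $H-q_i$, and

$$
\sum c_i\sinh(q_iz)=e^{Hz}\sum b_i\Delta_{q_i}.
$$

*The six modes.* For $(\alpha,\beta,\gamma)$, the triples $(\Delta_\beta,-\Delta_\alpha,0)$ and $(\Delta_\gamma,0,-\Delta_\alpha)$ give the sum zero. Their heights are $\alpha+\beta$ and $\alpha+\gamma$. Their lifts give two independent modes with $F_\pm=G_\pm=0$, whose widths tend to $2-\delta$ and $2+\delta$.

The triple $(1,0,0)$ has height $\alpha$, so its lift has height one. It makes the left side of (10) equal to $e^z\Delta_\alpha$. Take either $G_-=\Delta_\alpha$ or $F_+=-\Delta_\alpha$, with the other three coefficients zero. This gives two modes of width $2+2\alpha$. Replacing $z$ by $-z$ gives two more, in which only $G_+$ or only $F_-$ is nonzero among these four coefficients. The six modes are independent. ∎

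**Lemma 10.** *Under Assumption 3, $\mathcal G_p$ has no normal form.*

*Proof.* Suppose that $\mathcal T$ is an equivalence with a normal form. By Lemma 9, its six rods satisfy $\ell_j\le2$ for $j\le5$. Put $v_j(z)=z^{-\nu_j}\mathcal T^{-1}\varphi_j(z^2)$. By (5), for $z=i\omega$ with $\omega\ge1$, these vectors form a basis of the kernel, and $\|\sum a_jv_j\|\asymp|a|$. For such $z$, the norm of a kernel element is also comparable to the norm of its coefficients $(F_\pm,G_\pm,c_i)$.

*The coefficients $F_\pm,G_\pm$ converge.* Fix $j\le5$ and let $v=v_j$. For $|z|\ge1$, both $v$ and $v'$ are bounded pointwise by a polynomial in $|z|$ times $e^{2|\operatorname{Re}z|}$. Let $\operatorname{Re}z\ge0$. Evaluation at $x=-2$ and at $x=4$ bounds $F_-$ and $G_+$ polynomially.

To bound $F_+$, let $J(r)$ be the sum of $\operatorname{Re}(\bar v\,\partial v/z)$ over the points at distance $r$ from $x=0$ in the subtree to its right. Derivatives are directed away from $0$. No leaf is met for $r<2$, and the vertex conditions make $J$ continuous. Moreover,

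$$
J'=\operatorname{Re}z\sum\big(|v|^2+|\partial v/z|^2\big)\ge2\operatorname{Re}z\;J.
$$

Hence $|F_+|^2-|F_-|^2=J(0)\le e^{-4\operatorname{Re}z}J(2)$, which bounds $F_+$ polynomially. The same argument, going left from $x=2$, bounds $G_-$. For $\operatorname{Re}z\le0$, replace $z$ by $-z$.

Thus $F_\pm,G_\pm$ have at most a pole at infinity. They are bounded as $z\to i\infty$, so they have finite limits.

*The limits are constrained.* For $\theta\in\{1,i\}$, Kronecker's theorem gives a sequence $\omega\to\infty$ along which $e^{i\omega p_k}\to\theta$ for $k=1,2,3$. Along it, the left side of (10) tends to zero and $e^{i\omega}\to\theta^3$. The two resulting equations force the limits of $G_+-F_-$ and $G_--F_+$ to vanish. Writing $\Lambda v=(G_+-F_-,\,G_--F_+)$, we obtain

$$
\Lambda v_j(i\omega)\to0\quad\text{as }\omega\to\infty,\qquad j\le5.
$$

Now let $\omega\to\infty$ with $\sin(q_1\omega)=1$. Solving (10) for $c_1$ gives kernel elements of bounded norm with $\Lambda v=(1,0)$ and with $\Lambda v=(0,1)$. Their coordinates in the basis $v_j$ are bounded. Hence both $(1,0)$ and $(0,1)$ lie within $o(1)$ of the span of the single vector $\Lambda v_6(i\omega)$, which is impossible. ∎

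**Theorem 3.** *If $p$ is rational, the comb $\mathcal G_p$ has a normal form. If $p$ satisfies Assumption 3, as almost every $p$ does, it has none. In that case its largest index is $2+\delta(p)$, and the critical time of the wave equation is*

$$
4+2\delta(p).
$$

*For such $p$, the lower bound $2L/m=4$ is attained exactly when $p$ lies in the Rauzy gasket.*

*Proof.* Combine Theorems 1 and 2 with Lemmas 9 and 10. ∎

For each integer $k\ge0$, consider the open set

$$
k(p_2+p_3)+p_3<p_1<(k+1)(p_2+p_3),\qquad p_2<p_3.
$$

On it, $\delta(p)=k+1-(k+2)p_1$. Infinitely many different gradients therefore occur for one combinatorial tree. Consequently, no finite combination of maxima and minima of linear functions of the edge lengths gives the critical time.

## 6. Conclusion

On commensurate graphs and fully actuated stars, folding reduces every controllable diffusion–ODE cascade to independent single-input rods, to which unilateral designs apply. For arbitrary lengths, the indices of a controllable network still divide its total length among the inputs. On a tree with at most one unactuated leaf, the largest share governs both heat peaking and the wave control time.

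Theorem 3 shows that the hypothesis on the graph in Theorem 1 cannot be dropped. We have not determined which incommensurate trees possess a normal form, or which further invariants classify the others. Spatially varying reaction terms and ODEs that act back on the diffusion also remain open.
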